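# A short proof of the SCAD-Ridge oracle property under strong concavity and small ridge bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Song and Amin (2018) consider the maximizer of the SCAD-Ridge penalized likelihood over an open convex set on which the log-likelihood is strongly concave and which contains the oracle ridge estimator. Their main theorem says that this maximizer is a local maximizer, which is immediate if it exists. The substance of their result is that it exists and equals the oracle ridge estimator with probability tending to one. We give a short proof of this identity from one linear equation for the score, one moment bound and one coordinatewise inequality. We use their regularity conditions, allow a wider range of the SCAD parameter $\lambda_n$, and add one requirement: the ridge parameter times the norm of the true parameter is at most a small explicit multiple of $\lambda_n$. A Gaussian example satisfying all the original hypotheses shows that, without this requirement, both existence and the identity can fail.

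**Keywords:** Efficient score; Oracle property; Penalized likelihood; SCAD-Ridge penalty; Variable selection.

**AMS Classification:** 62F12, 62J07.

## 1. Introduction

When a model has many parameters and few of them are nonzero, a penalty on the likelihood can select and estimate them in one step. Fan and Li (2001) [2] showed that the smoothly clipped absolute deviation (SCAD) penalty has a local solution that behaves as if the nonzero coordinates were known. Fan and Peng (2004) [4] allowed the dimension to grow. Exact equality of the global solution and the oracle estimator was studied by Kim, Choi and Oh (2008) [8] for least squares, and by Kwon and Kim (2012) [9] for general likelihoods. To handle correlated predictors, Huang et al. (2016) [7] added a ridge term to a concave penalty and compared the solution with an oracle ridge estimator. Dong, Song and Amin (2018) [1] carried the method of [9] over to SCAD with a ridge term. Their Theorem 3.1 is the subject of this article.

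Related results hold under different assumptions. Fan and Lv (2011) [3] treat generalized linear models. Fan, Xue and Zou (2014) [5] and Loh and Wainwright (2017) [10] reduce oracle properties to a bound on the score at the oracle estimator, which they verify model by model. Gauss and Nagler (2024) [6] treat general estimating equations. The uniqueness theorems in [6] and [10] need the curvature of the loss to dominate the concavity of the penalty, which is not assumed in [1] or here.

The argument in [1] has four stages. It imports a convergence rate from [4], proves three tail estimates, verifies the Karush-Kuhn-Tucker conditions through an auxiliary objective, and finally makes a global comparison. We use a single exact linearization of the score. Its active rows give the convergence rate, and its inactive rows give the score bound. The error of the linearization is controlled by one number, the largest relevant entry of the difference between an averaged Hessian and the Fisher information. No outside consistency theorem and no separate proof of local optimality are needed.

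The proof also repairs a step of [1]. In Lemma 2 there, the bound for the term $L_3$ omits the factor $n$ from the expected Hessian of the log-likelihood. With that factor restored, the step in general needs the estimation error to be $o_p(\lambda_n)$, which the hypotheses do not give. The random part of this error turns out to be harmless, because it cancels to first order against the active scores. The ridge bias does not cancel, and Section 4 shows that some condition on it is unavoidable.

The individual tools are known. Eliminating the active block is the primal-dual witness calculation of Wainwright (2009) [13]. The averaged Hessian and the comparison of sample and population regression coefficients appear in [10]. The cancellation just mentioned is that of Neyman's efficient score; see Ning and Liu (2017) [11]. Lemma 2 below is a deterministic form of the coordinatewise comparison in [8], [9] and [1], and a ridge bias condition of our type is used for linear models in [7]. Our contribution is to combine these tools into a short and complete proof under the entrywise moment conditions of [1].

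Section 2 describes the model, and Section 3 states the conditions and the theorem. Section 4 contains the counterexample, and Section 5 concludes. Two lemmas are proved in Appendix A and the theorem in Appendix B.

## 2. The SCAD-Ridge penalized likelihood model

Let $Z_1,\dots,Z_n$ be independent with common density $f(z,\theta^*)$, where $\theta^*$ lies in an open set $\Theta\subset\mathbb R^p$. The nonzero coordinates of $\theta^*$ are those in $S=\{1,\dots,s\}$, with $s\ge1$. The model and the tuning parameters $\lambda>0$ and $\gamma\ge0$ depend on $n$, and we usually omit this index. The criterion is

$$
Q_n(\theta)=L_n(\theta)-\frac{n\gamma}{2}\|\theta\|^2-n\sum_{j=1}^pP_\lambda(|\theta_j|),\qquad L_n(\theta)=\sum_{i=1}^n\log f(Z_i,\theta), \tag{2.1}
$$

where $\|\cdot\|$ is the Euclidean norm. For a fixed $a>2$, the SCAD penalty is

$$
P_\lambda(t)=\int_0^t\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\}\,dx,\qquad t\ge0 .
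$$

It is nondecreasing and $\lambda$-Lipschitz. It equals $\lambda t$ for $t\le\lambda$, and $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

Put

$$
R(\theta)=-\frac1nL_n(\theta)+\frac\gamma2\|\theta\|^2,
$$

so that $-Q_n/n=R+\sum_jP_\lambda(|\theta_j|)$. The *oracle ridge estimator* $\hat\theta^0$ minimizes $R$ subject to $\theta_j=0$ for $j\notin S$; a local minimizer is enough for our purposes. We write $\mathbf B_n(\lambda)$ for the set of local maximizers of $Q_n$. Subscripts $S$ select subvectors and submatrices, and expectations are taken under $\theta^*$.

## 3. Asymptotic properties

### 3.1. Regularity conditions.

We use the conditions of [1]. Here $M_1,\dots,M_7$ are positive constants and $k\ge1$ is a fixed integer, called $m$ in the conditions of [1] and $k$ in its theorem and proofs. Write $\ell(\theta)=\log f(Z_1,\theta)$.

$(C_1)$. For some constants $0<5c_1<c_2\le1$, we have $s=O(n^{c_1})$ and $\min_{j\in S}|\theta_j^*|\ge M_1n^{-(1-c_2)/2}$.

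$(C_2)$. $E\nabla\ell(\theta^*)=0$, and the Fisher information $I=E\{\nabla\ell(\theta^*)\nabla\ell(\theta^*)^T\}$ equals $-E\nabla^2\ell(\theta^*)$.

$(C_3)$. The eigenvalues of $I_{SS}$ lie between $M_2$ and $M_3$.

$(C_4)$. On a sufficiently large open set $\omega_n\ni\theta^*$, the function $\ell$ is almost surely three times differentiable. For all $j,t,l$, it satisfies $|\partial_j\partial_t\partial_l\ell(\theta)|\le V_{jtl}(Z_1)$ there, with $EV_{jtl}^{2k}\le M_4$.

$(C_5)$. $E\{\partial_j\ell(\theta^*)\}^{2k}\le M_5$ and $E\{\partial_j\partial_t\ell(\theta^*)\}^{2k}\le M_6$ for all $j,t$.

$(C_6)$. There is a convex open set $\Omega_n\subset\Theta$ containing $\theta^*$ on which, for large $n$, all eigenvalues of $-\nabla^2L_n/(2n)$ exceed $M_7$. It is enough that this hold with probability tending to one.

We also keep the standing premise of [1].

$(C_7)$. With probability tending to one, $\hat\theta^0$ exists and lies in $\Omega_n$, and $\omega_n$ contains the segment from $\theta^*$ to $\hat\theta^0$.

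The first half of $(C_7)$ is assumed in [1] just after its equation (A.2). The second half spells out what "sufficiently large" must mean for the Taylor expansion made there. It follows from the first half if $\omega_n\supset\Omega_n$.

Finally, define the constants

$$
\kappa=\min(1,M_7),\qquad K=M_5^{1/k},\qquad c_0=\sqrt{\kappa^3/K}.
$$

### 3.2. Theoretical properties.

**3.1. Theorem.** *Assume $(C_1)$–$(C_7)$ and*

$$
\lambda=o\big(n^{-(1-c_2+c_1)/2}\big),\qquad\gamma=o(\lambda),\qquad p/(\sqrt n\lambda)^{2k}\to0. \tag{3.1}
$$

*(i) Every maximizer of $Q_n$ over $\Omega_n$ belongs to $\mathbf B_n(\lambda)$.*

*(ii) Suppose also that, for large $n$,*

$$
\gamma\|\theta^*\|\le c_0\lambda. \tag{3.2}
$$

*Then, with probability tending to one, $Q_n$ has exactly one maximizer $\hat\theta$ over $\Omega_n$, and*

$$
\Pr\big(\hat\theta=\hat\theta^0\in\mathbf B_n(\lambda)\big)\to1 .
$$

Part (i) gives Theorem 3.1 of [1] as it is worded, with the existence of the maximizer taken for granted. Part (ii) gives existence and the oracle identity, which is equation (A.10) of [1] and the goal of the proof there.

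Condition (3.2) does not appear in [1], but part (ii) is false without it (Proposition 4.1). It follows from $\gamma=o(\lambda)$ when $\|\theta^*\|$ is bounded. It holds trivially when $\gamma=0$, the case studied in [9].

The rate printed in [1] is $\lambda=o(n^{-(1-c_2+c_1)})$, which implies the first condition in (3.1). Our wider range matches the growth $p=o(n^{(c_2-c_1)k})$ mentioned in [1] after its Lemma 2.

## 4. An example with large ridge bias

**4.1. Proposition.** *There is a Gaussian model that satisfies $(C_1)$–$(C_7)$, (3.1) and $\lambda=o(n^{-(1-c_2+c_1)})$, with $\gamma\|\theta^*\|=4\lambda$, in which $\Omega_n$ contains no local maximizer of $Q_n$ with probability tending to one. In particular, $\Pr(\hat\theta^0\in\mathbf B_n(\lambda))\to0$.*

*Proof.* Take $c_1=1/6$, $c_2=1$, $k=2$ and

$$
s=\lfloor n^{1/6}\rfloor,\quad p=s+1,\quad\theta^*=(1,\dots,1,0)^T,\quad\lambda=\sqrt{s/n},\quad\gamma=4/\sqrt n .
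$$

Then $(C_1)$ and the rate conditions hold, and $\gamma\|\theta^*\|=4\lambda$. Let the model be $N(\theta,A^{-1})$ with $\Theta=\omega_n=\mathbb R^p$, where

$$
A=\begin{pmatrix}\mathrm{Id}_s&w\\ w^T&1\end{pmatrix},\qquad w=\frac1{2\sqrt s}(1,\dots,1)^T .
$$

The eigenvalues of $A$ lie in $[1/2,3/2]$. The score has law $N(0,A)$, the Hessian of $\ell$ is $-A$, and the third derivatives vanish. Hence $(C_2)$–$(C_6)$ hold with

$$
\Omega_n=\{\theta:\ \theta_j>1/2\text{ for }j\in S,\ |\theta_p|<\lambda\}.
$$

We have $\nabla R(\theta)=\xi+\gamma\theta^*+(A+\gamma\,\mathrm{Id})(\theta-\theta^*)$ with $\xi\sim N(0,A/n)$. It follows that $\|\hat\theta^0-\theta^*\|\le\|\xi_S\|+4\lambda=O_p(\sqrt{s/n})$, so $(C_7)$ holds.

For large $n$, the SCAD terms of the active coordinates are constant on $\Omega_n$. A local maximizer $\theta\in\Omega_n$ must therefore satisfy $\nabla_SR(\theta)=0$. Solving this equation for $\theta_S$ and using $\gamma w^T\theta_S^*=2\lambda$, we get

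$$
\partial_pR(\theta)=\xi_p-\frac{w^T\xi_S+2\lambda}{1+\gamma}+\Big(1+\gamma-\frac1{4(1+\gamma)}\Big)\theta_p\le\Big(-\frac54+o_p(1)\Big)\lambda .
$$

The bound is uniform over $|\theta_p|<\lambda$, since $\xi_p$ and $w^T\xi_S$ are $O_p(n^{-1/2})=o_p(\lambda)$. So, with probability tending to one, $\partial_pR<-\lambda$ at all such points. Because $P_\lambda$ is $\lambda$-Lipschitz, a small increase of $\theta_p$ then increases $Q_n$. □

If we take $\Omega_n=\mathbb R^p$ in the same model, a maximizer exists. With probability tending to one it differs from $\hat\theta^0$, which is not even a local maximizer. Thus assuming existence does not rescue the oracle identity.

## 5. Conclusion and discussion

Under the conditions of [1] and the ridge bound (3.2), the oracle identity follows from one linearization of the score. The only non-elementary input is Rosenthal's inequality. We have not optimized $c_0$, but Proposition 4.1 shows that (3.2) cannot be weakened to $\gamma\|\theta^*\|=O(\lambda)$. The remark at the end of Appendix B gives a finer criterion for an individual model.

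Like the original theorem, ours relies on $(C_6)$. In a generalized linear model the Hessian has rank at most $n$, so this condition forces $p\le n$ there. We make no claim about local maximizers when $(C_6)$ fails.

## References

[1] Dong, Y., Song, L. and Amin, M. *SCAD-Ridge penalized likelihood estimators for ultra-high dimensional models.* Hacettepe J. Math. Stat. **47**, 423–436, 2018.

[2] Fan, J. and Li, R. *Variable selection via nonconcave penalized likelihood and its oracle properties.* J. Amer. Statist. Assoc. **96**, 1348–1360, 2001.

[3] Fan, J. and Lv, J. *Nonconcave penalized likelihood with NP-dimensionality.* IEEE Trans. Inform. Theory **57**, 5467–5484, 2011.

[4] Fan, J. and Peng, H. *Nonconcave penalized likelihood with a diverging number of parameters.* Ann. Statist. **32**, 928–961, 2004.

[5] Fan, J., Xue, L. and Zou, H. *Strong oracle optimality of folded concave penalized estimation.* Ann. Statist. **42**, 819–849, 2014.

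[6] Gauss, J. and Nagler, T. *Asymptotics for estimating a diverging number of parameters – with and without sparsity.* arXiv:2411.17395, 2024, revised 2026.

[7] Huang, J., Breheny, P., Lee, S., Ma, S. and Zhang, C.-H. *The Mnet method for variable selection.* Statistica Sinica **26**, 903–923, 2016.

[8] Kim, Y., Choi, H. and Oh, H.-S. *Smoothly clipped absolute deviation on high dimensions.* J. Amer. Statist. Assoc. **103**, 1665–1673, 2008.

[9] Kwon, S. and Kim, Y. *Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions.* Statistica Sinica **22**, 629–653, 2012.

[10] Loh, P.-L. and Wainwright, M. J. *Support recovery without incoherence: A case for nonconvex regularization.* Ann. Statist. **45**, 2455–2482, 2017.

[11] Ning, Y. and Liu, H. *A general theory of hypothesis tests and confidence regions for sparse high dimensional models.* Ann. Statist. **45**, 158–195, 2017.

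[12] Rosenthal, H. P. *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables.* Israel J. Math. **8**, 273–303, 1970.

[13] Wainwright, M. J. *Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).* IEEE Trans. Inform. Theory **55**, 2183–2202, 2009.

## Appendix A

For a function $h$ of one observation, write $\bar h=n^{-1}\sum_ih(Z_i)$.

**Lemma 1.** *For each $n$, consider at most $N=N_n$ nonrandom functions $h$ with $Eh^2\le C$ and $Eh^{2k}\le Cn^{k/2}$, where $C$ is a constant. Then*

$$
\max_h|\bar h-Eh|=O_p\big(N^{1/(2k)}n^{-1/2}\big).
$$

*Proof.* Rosenthal's inequality [12] states that centered i.i.d. variables $X_i$ satisfy

$$
E\Big(\sum_{i=1}^nX_i\Big)^{2k}\le C_k\big\{(nEX_1^2)^k+nEX_1^{2k}\big\},
$$

with $C_k$ depending only on $k$. For $k\ge2$ we have $1+k/2\le k$, so $E(\bar h-Eh)^{2k}=O(n^{-k})$ uniformly in $h$. For $k=1$ the same bound follows from $Eh^2\le C$. Sum over $h$ and apply Markov's inequality. □

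**Lemma 2.** *Suppose that all eigenvalues of $\nabla^2R$ are at least $2\kappa$ on $\Omega_n$, where $0<\kappa\le1$. Let $\theta^0\in\Omega_n$ vanish outside $S$, and put $g=\nabla R(\theta^0)$. If*

$$
g_S=0,\qquad\min_{j\in S}|\theta_j^0|\ge\big(a+\sqrt{(a+1)/\kappa}\big)\lambda,\qquad\max_{j\notin S}|g_j|<\kappa\lambda, \tag{A.1}
$$

*then $\theta^0$ is the unique maximizer of $Q_n$ over $\Omega_n$.*

*Proof.* Let $\theta=\theta^0+d\in\Omega_n$. By Taylor's theorem,

$$
\frac{Q_n(\theta^0)-Q_n(\theta)}n\ge\sum_{j=1}^pD_j,\qquad D_j=g_jd_j+\kappa d_j^2+P_\lambda(|\theta_j|)-P_\lambda(|\theta_j^0|).
$$

For $t\ge0$ we have $\kappa t^2+P_\lambda(t)\ge\kappa\lambda t$: use the second term if $t\le\lambda$ and the first otherwise. Hence $D_j\ge(\kappa\lambda-|g_j|)|d_j|$ for $j\notin S$.

For $j\in S$, the two penalty terms cancel unless $|\theta_j|<a\lambda$. In that case $\kappa d_j^2\ge(a+1)\lambda^2=2P_\lambda(|\theta_j^0|)$. Either way, $D_j\ge\kappa d_j^2/2$.

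So every $D_j$ is nonnegative, and it is positive when $d_j\ne0$. □

## Appendix B. Proof of Theorem 3.1

Part (i) holds because $\Omega_n$ is open.

For part (ii), work on the event where $(C_6)$ and $(C_7)$ hold. By Lemma 2, it suffices to show that $\hat\theta^0$ satisfies (A.1) with probability tending to one. Put $g=\nabla R(\hat\theta^0)$. The first condition, $g_S=0$, holds by the definition of $\hat\theta^0$. From $(C_1)$ and (3.1),

$$
\frac{s^5}n\to0,\qquad\sqrt s\lambda\to0,\qquad\frac{p^{1/(2k)}}{\sqrt n}=o(\lambda),\qquad\sqrt{\frac sn}+\lambda=o\Big(\min_{j\in S}|\theta_j^*|\Big). \tag{B.1}
$$

Also, $I_{jj}\le K$ for all $j$, by $(C_5)$ and Jensen's inequality.

**Step 1: the active coordinates.** Put

$$
u=\hat\theta^0-\theta^*,\qquad\xi=-\frac1n\nabla L_n(\theta^*),\qquad H=\int_0^1\nabla^2R(\theta^*+\tau u)\,d\tau .
$$

All eigenvalues of $H$ are at least $2\kappa$, and

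$$
g=\xi+\gamma\theta^*+Hu. \tag{B.2}
$$

Since $u$ vanishes outside $S$, the rows in $S$ give $u_S=-H_{SS}^{-1}(\xi_S+\gamma\theta_S^*)$. We have $E\|\xi_S\|^2\le Ks/n$, so (3.2) yields

$$
\|u\|=O_p\big(\sqrt{s/n}+\lambda\big). \tag{B.3}
$$

By the last relation in (B.1), the second condition in (A.1) holds with probability tending to one.

**Step 2: the entries of $H$.** Let $\delta$ be the maximum of $|H_{jt}-I_{jt}|$ over the pairs $(j,t)$ with $t\in S$ or $t=j$. There are at most $p(s+1)$ such pairs. For each of them, put

$$
h_{jt}=-\partial_j\partial_t\log f(\cdot,\theta^*),\qquad W_{jt}=\Big(\frac1s\sum_{l\in S}V_{jtl}^2\Big)^{1/2}.
$$

Then $Eh_{jt}=I_{jt}$ and $Eh_{jt}^{2k}\le M_6$, and Jensen's inequality gives $EW_{jt}^{2k}\le M_4$. By the mean value theorem and the Cauchy-Schwarz inequality,

$$
|H_{jt}-I_{jt}|\le\gamma+|\bar h_{jt}-I_{jt}|+\sqrt s\,\|u\|\,\overline W_{jt}.
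$$

By Lemma 1 and (B.1), the averages $\bar h_{jt}$ and $\overline W_{jt}$ are uniformly within $o_p(\sqrt s\lambda)=o_p(1)$ of their means. With (B.3), this gives $\delta=O_p(\sqrt s\lambda+s/\sqrt n)$. Since $n^{-1/2}=o(\lambda)$, we conclude that

$$
\delta=o_p(1)\qquad\text{and}\qquad\delta=O_p(s\lambda). \tag{B.4}
$$

**Step 3: the inactive coordinates.** All bounds in this step are uniform over $j\notin S$. Put

$$
w_j=I_{SS}^{-1}I_{Sj},\qquad\hat w_j=H_{SS}^{-1}H_{Sj}.
$$

The matrices $I$ and $H$ are positive semidefinite, so the Schur complements $I_{jj}-w_j^TI_{SS}w_j$ and $H_{jj}-\hat w_j^TH_{SS}\hat w_j$ are nonnegative. Hence

$$
\|w_j\|^2\le\frac K{M_2},\qquad\|\hat w_j\|^2\le\frac{K+\delta}{2\kappa}. \tag{B.5}
$$

Substituting $u_S$ into row $j$ of (B.2) gives

$$
g_j=(\xi_j-w_j^T\xi_S)-(\hat w_j-w_j)^T\xi_S-\gamma\hat w_j^T\theta_S^*. \tag{B.6}
$$

The first term is the sample average of a centered function with variance $I_{jj}-w_j^TI_{SS}w_j\le K$. By Minkowski's inequality and (B.5), the $2k$-th moment of this function is at most $(1+\|w_j\|_1)^{2k}M_5=O(s^k)=O(n^{k/2})$. Lemma 1 with $N=p$ shows that the term is $o_p(\lambda)$.

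For the second term, note that

$$
H_{SS}(\hat w_j-w_j)=(H-I)_{Sj}-(H-I)_{SS}\,w_j .
$$

The right side has norm at most $s\delta(1+\|w_j\|)$. Thus $\|\hat w_j-w_j\|=O_p(s^2\lambda)$ by (B.4), and the term is $O_p(\lambda\sqrt{s^5/n})=o_p(\lambda)$.

By (3.2), (B.5) and (B.4), the third term has absolute value at most

$$
c_0\lambda\sqrt{\frac{K+\delta}{2\kappa}}=\Big(\frac\kappa{\sqrt2}+o_p(1)\Big)\lambda .
$$

Therefore $\max_{j\notin S}|g_j|<\kappa\lambda$ with probability tending to one. This is the last condition in (A.1), and the theorem follows. □

**Remark.** Keep $(C_1)$–$(C_7)$ and (3.1), but replace (3.2) by the rate $\|u\|=O_p(\sqrt{s/n})$ that [1] takes as its starting point. Then (B.3) and (B.4) still hold. Subtracting $w_j^Tg_S=0$ from row $j$ of (B.2) gives

$$
g_j=(\xi_j-w_j^T\xi_S)+(H_{Sj}-H_{SS}w_j)^Tu_S-\gamma w_j^T\theta_S^* .
$$

The estimates in Step 3 show that the first two terms are $o_p(\lambda)$. Hence

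$$
\max_{j\notin S}\frac{|g_j|}\lambda=b_n+o_p(1),\qquad b_n=\frac\gamma\lambda\max_{j\notin S}\big|I_{jS}I_{SS}^{-1}\theta_S^*\big| .
$$

If $\limsup b_n<\kappa$, Lemma 2 gives the conclusion of Theorem 3.1(ii). If $\liminf b_n>1$, then with probability tending to one $\hat\theta^0$ is not a local maximizer, because $P_\lambda$ is $\lambda$-Lipschitz.
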